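\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Wasserstein Minimax Q-learning for Linear Systems\\ with an Optimal Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
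The minimax controller of a Wasserstein-penalized linear quadratic problem can be learned from a simulator. With $n$ states, $m$ controls and $d$ disturbances, the Q-learning method of Zhao and You draws about $(n+m+d)^2/2$ samples in every iteration, and identifying the system takes $n+m+d$ samples. In this work, we show that an $\eps$-optimal controller takes
$$\Theta\big(m+\min\{n,(m+d)\log(1/\eps)\}+\min\{d,n/\eps\}\big)$$
samples in total. The upper bound is attained by a Q-learning method that needs no rank condition on the sampled states and no initial stabilizing controller. The lower bound holds for every adaptive randomized algorithm.
\end{abstract}

\section{Introduction}

A controller designed for an empirical disturbance distribution may perform poorly under the true one. One remedy is to let an adversary change the distribution at a price measured by the Wasserstein metric. For a known linear system with a quadratic cost, this game is solved by a Riccati equation \citep{kim,yang}.

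For an unknown system, \citet{zhao} reduce the game to a deterministic one and solve it over a noise-free simulator by the Q-learning scheme of \citet{altamimi}. Let $q=n+m+d$ be the sum of the state, control and disturbance dimensions. Their main theorem states that the Q-function converges if each iteration uses a trajectory of length $M>\frac12(q+1)(q+2)$. For the linear quadratic regulator (LQR), a single data set of full rank is now known to be enough \citep{lopez}, and online experiment design produces such a set with the least possible number of samples \citep{waarde22}. In our setting this number is $q$, and the data then identify the system. Except in a degenerate case, identifiability is also necessary to determine the exact LQR gain \citep{waarde20}.

Smaller sample sizes are known for other tasks. Stabilization is possible with a number of samples governed by the minimal order \citep{werner} or by the number of unstable modes \citep{hu}, but these results give no near-optimality guarantee. \citet{perdomo} obtain LQR regret bounds that are free of the state dimension. They require spectral decay of the noise, together with an initial model that is accurate in operator norm or an alignment condition, and there is no adversary.

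This work determines, up to constant factors, the number of samples needed to learn an $\eps$-optimal minimax controller. It is
\begin{equation}\label{eq:rate}
m+\min\{n,(m+d)\log(1/\eps)\}+\min\{d,n/\eps\}.
\end{equation}
At a fixed accuracy this is of order $m+\min\{n,d\}$, which can be arbitrarily smaller than $q$. We also replace the condition $M>\frac12(q+1)(q+2)$ by a length of order $\min\{n,\log(1/\eps)\}$, and show that this order is necessary. The main difficulty is that so few samples leave most of a possibly unstable system unseen, while the adversary may use disturbance directions that were never sampled. We show that finitely many Q-learning iterations are exact on a shrinking family of subspaces, and that the gain on one of these subspaces is all that is needed.

In Section~\ref{sec:control}, we formulate the problem and bound the loss of an inexact controller. Section~\ref{sec:learning} presents the Q-learning method and its convergence. Section~\ref{sec:examples} proves the matching lower bound by three examples, and Section~\ref{sec:conclusion} concludes.

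\section{Wasserstein minimax control}\label{sec:control}
In this section, we state the learning problem and derive estimates for its solution that do not depend on the dimensions.

\subsection{Problem formulation}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad x_k\in\R^n,\ u_k\in\R^m,\ w_k\in\R^d,
\end{equation}
with a given initial state $x_0$. Let $\nu$ be a finitely supported nominal distribution of the disturbance, such as an empirical one, with mean $\bar w$ and covariance $\Sigma$. At time $k$, a control policy $\pi$ selects $u_k$ from the history. The adversary then selects, from the history and $u_k$, the distribution $\mu_k$ of $w_k$. Write $\|x\|_Z^2=x^\top Zx$ and let $\mathcal W$ be the Wasserstein metric of order two. For $Q\ge0$, $R>0$, $\lambda>0$ and $0<\alpha<1$, define
$$
J_\nu(\pi)=\sup\ \limsup_{t\to\infty}\ \Ex\sum_{k<t}\alpha^k\big(\|x_k\|_Q^2+\|u_k\|_R^2-\lambda\mathcal W^2(\mu_k,\nu)\big),\qquad V_\nu=\inf_\pi J_\nu(\pi).
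$$
The supremum is over measurable adversarial policies with $\Ex\|w_k\|^2<\infty$ for all $k$.

The learner knows $Q,R,\lambda,\alpha,x_0,\bar w$, but not $(A,B,E)$. As in \citet{zhao}, one \emph{sample} is one call to a simulator that maps $(x,u,w)$ to $Ax+Bu+Ew$.

Let $\bx=[x^\top,1]^\top$, so that an affine controller has the form $u=\hat K\bx$. The exact minimax controller depends on $\nu$ only through $\bar w$, and we ask for the same uniformity from a learned one. We call $\hat K$ \emph{$\eps$-optimal} if
\begin{equation}\label{eq:opt}
J_\nu(\hat K)-V_\nu\le\eps(1+\tr\Sigma)\quad\text{for every finitely supported $\nu$ with mean $\bar w$.}
\end{equation}

\subsection{The minimax controller and its perturbations}
We measure the conditioning of the problem by one number $\kappa\ge2$. Unmarked norms are Euclidean or operator norms.

\begin{assum}\label{as}
(i) Each of $\|A\|$, $\|B\|$, $\|E\|$, $\|Q\|$, $\|R\|$, $\|R^{-1}\|$, $\lambda$, $\lambda^{-1}$, $(1-\alpha)^{-1}$, $\|x_0\|$ and $\|\bar w\|$ is at most $\kappa$.

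(ii) There is $Y$ with $\kappa^{-1}I\le Y\le\kappa I$ and $\alpha A^\top YA-Y\le Q-\kappa^{-1}I$.

(iii) There are $K_\circ$ and $0\le X\le\kappa I$ such that, for all $x,w$ and $u=K_\circ x$,
$$
\|x\|_Q^2+\|u\|_R^2-\lambda\|w\|^2+\alpha\|Ax+Bu+Ew\|_X^2\le\|x\|_X^2-\kappa^{-1}(\|x\|^2+\|w\|^2).
$$
\end{assum}

Condition (ii) is the Lyapunov form of detectability of $(\sqrt\alpha A,\sqrt Q)$, and (iii) says that the penalty $\lambda$ is strictly feasible. The learner does not know $X$, $Y$ or $K_\circ$, and $\sqrt\alpha A$ may be unstable.

Every problem covered by \citet{zhao} satisfies Assumption~\ref{as} for some $\kappa$. Their observability assumption gives (ii). Their remaining assumptions give a penalty $\lambda'<\lambda$ for which the Riccati equation has a solution $P'\ge0$ with $\lambda'I>\alpha E^\top P'E$. With $P'$ and its gain $K'$, the inequality in (iii) holds with the last term replaced by $(\lambda-\lambda')\|w\|^2$. By observability, $\sqrt\alpha(A+BK')$ is then Schur stable, and adding a small multiple of its Lyapunov matrix to $P'$ gives (iii). We do not need their condition $BR^{-1}B^\top>EE^\top/\lambda$, which forces $B$ to have rank $n$.

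From now on, $c$ and $C$ denote small and large positive constants that depend only on $\kappa$ and may change from line to line. With $\tilde w=w-\bar w$, the system \eqref{eq:sys} becomes $\bx^+=\bA\bx+\bB u+\bE\tilde w$, where
$$
\bA=\begin{bmatrix}A&E\bar w\\0&1\end{bmatrix},\quad \bB=\begin{bmatrix}B\\0\end{bmatrix},\quad \bE=\begin{bmatrix}E\\0\end{bmatrix}.
$$
We regard it as a linear system on all of $\R^{n+1}$, and put $\bQ=\diag(Q,0)$ and $r(\bx,u)=\|\bx\|_{\bQ}^2+\|u\|_R^2$.

This system satisfies (ii) and (iii), with a larger constant in place of $\kappa$, for the matrices $\diag(Y,t)$, $\bX=\diag(X,t)$ and $[K_\circ,0]$. Indeed, (iii) gives $\|K_\circ\|\le C$, so a last coordinate $\tau$ adds at most $C|\tau|(\|x\|+\|\tilde w\|+|\tau|)-(1-\alpha)t\tau^2$ to the difference of the two sides of either inequality. Young's inequality absorbs this when $t$ is a large constant. Summing (ii) along any trajectory, and using Young's inequality for the inputs, we obtain
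\begin{equation}\label{eq:detect}
\sum_{k=0}^{i}\alpha^k\|\bx_k\|^2\le C\|\bx_0\|^2+C\sum_{k<i}\alpha^k\big(r(\bx_k,u_k)+\|\tilde w_k\|^2\big).
\end{equation}

For $0\le Z\le\bX$, let $\Lambda=\bB R^{-1}\bB^\top-\bE\bE^\top/\lambda$ and define the following functions of $Z$:
\begin{equation}\label{eq:defs}
\begin{aligned}
\Psi&=\alpha Z(I+\alpha\Lambda Z)^{-1},& \cR(Z)&=\bQ+\bA^\top\Psi\bA,& F&=(I+\alpha\Lambda Z)^{-1}\bA,\\
K&=-R^{-1}\bB^\top\Psi\bA,& L&=\lambda^{-1}\bE^\top\Psi\bA,& D&=\lambda I-\alpha\bE^\top Z\bE,\\
\Gamma&=\alpha D^{-1}\bE^\top Z\bB,& \bar R&=R+\alpha\bB^\top Z\bB+\Gamma^\top D\Gamma.
\end{aligned}
\end{equation}
Note that $F=\bA+\bB K+\bE L$. Taking $\bx=0$ in (iii) gives $D\ge cI$. Hence
\begin{equation}\label{eq:psi}
I-\tfrac\alpha\lambda Z^{1/2}\bE\bE^\top Z^{1/2}\ge cI,\qquad \Psi=\alpha Z^{1/2}(I+\alpha Z^{1/2}\Lambda Z^{1/2})^{-1}Z^{1/2}\ge0,
\end{equation}
and all matrices in \eqref{eq:defs} have norm at most $C$ and are $C$-Lipschitz in $Z$.

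For any $\bx,u,\tilde w$ and $\tilde v\in\R^d$, put $e=u-K\bx$ and $f=\tilde w-L\bx-\Gamma e-\lambda D^{-1}\tilde v$. Completing the squares, as usual for such games \citep{basar}, gives
\begin{equation}\label{eq:squares}
\begin{aligned}
r(\bx,u)-\lambda\|\tilde w-\tilde v\|^2+\alpha\|\bx^+\|_Z^2={}&\|\bx\|_{\cR(Z)}^2+\|e\|_{\bar R}^2-\|f\|_D^2\\
&+2\lambda\tilde v^\top(L\bx+\Gamma e)+\tilde v^\top(\lambda^2D^{-1}-\lambda I)\tilde v.
\end{aligned}
\end{equation}
The case $\tilde v=0$ shows that $\cR$ is the Bellman operator of the deterministic game of \citet{zhao}, whose stage cost is $r(\bx,u)-\lambda\|\tilde w\|^2$. Thus $\cR$ is monotone, and (iii) gives
\begin{equation}\label{eq:inv}
0\le\cR(Z)\le\bX-cI\qquad\text{for }0\le Z\le\bX.
\end{equation}
It follows that $P_i=\cR^i(0)$ increases to a fixed point $P\le\bX$.

\begin{lem}\label{lem:riccati}
There is $\rho\in(0,1)$, depending only on $\kappa$, such that for all $i\ge0$ and $0\le Z,Z'\le\bX$,
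$$
\|\cR^i(Z)-\cR^i(Z')\|\le C\rho^{2i}\|Z-Z'\|,\qquad \alpha^{i/2}\|F(P)^i\|\le C\rho^i .
$$
\end{lem}
\begin{proof}
Let $Z_k=\cR^{i-1-k}(Z)$ for $k<i$. From an arbitrary $\bx_0\in\R^{n+1}$, generate $\bx_{k+1}=F(Z_k)\bx_k$ with the inputs $u_k^*=K(Z_k)\bx_k$ and $\tilde w_k^*=L(Z_k)\bx_k$. Let $\mathcal J(u,\tilde w)$ be the $i$-stage cost of the deterministic game with terminal cost $\alpha^i\|\bx_i\|_Z^2$, as a function of the open-loop inputs.

By \eqref{eq:squares}, $\mathcal J-\|\bx_0\|^2_{\cR^i(Z)}$ is a signed sum of squares of affine functions that vanish at $(u^*,\tilde w^*)$. So this point is stationary. As $\mathcal J$ is convex in $u$, the sequence $u^*$ minimizes $\mathcal J(\cdot,\tilde w^*)$. Comparing it with the inputs generated by $K_\circ$ and using (iii), we get
$$
0\le\mathcal J(u^*,\tilde w^*)\le\|\bx_0\|_{\bX}^2-c\sum_{k<i}\alpha^k\|\tilde w_k^*\|^2 .
$$
Therefore $\sum_{k<i}\alpha^k\|\tilde w^*_k\|^2\le C\|\bx_0\|^2$, and then $\sum_{k<i}\alpha^kr(\bx_k,u_k^*)\le C\|\bx_0\|^2$.

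Put $\mathcal E_t=\sum_{k=t}^i\alpha^k\|\bx_k\|^2$. By \eqref{eq:detect}, $\mathcal E_0\le C_1\|\bx_0\|^2$ for a constant $C_1>1$. Every tail of the trajectory is of the same type, so $\mathcal E_t\le C_1(\mathcal E_t-\mathcal E_{t+1})$. With $\rho^2=1-1/C_1$, this gives $\alpha^i\|\bx_i\|^2\le C_1\rho^{2i}\|\bx_0\|^2$, as in the classical argument of Datko. Hence $\Phi=F(Z_{i-1})\cdots F(Z_0)$ satisfies $\alpha^{i/2}\|\Phi\|\le C\rho^i$.

Taking $Z=P$ proves the second bound. The derivative of $\cR$ at $Z$ is $N\mapsto\alpha F(Z)^\top NF(Z)$, so that of $\cR^i$ is $N\mapsto\alpha^i\Phi^\top N\Phi$. Integrating along the segment from $Z'$ to $Z$ proves the first bound.
\end{proof}

In the sequel, a matrix from \eqref{eq:defs} without an argument is evaluated at $Z=P$. The next lemma shows that a gain need not be close to $K$ in norm. It only has to be accurate along the closed-loop responses to the columns of $\Xi=[\bx_0,\bB,\bE]$. Part (a) is known under stronger assumptions \citep{kim,yang,zhao}.

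\begin{lem}\label{lem:loss}
Let $\hat K\in\R^{m\times(n+1)}$, $\Delta=\hat K-K$ and $\gamma=\sum_{j\ge0}\alpha^{j/2}\|\Delta F^j\Xi\|$.

(a) We have $V_\nu=J_\nu(K)=\|\bx_0\|_P^2+\tr\big((\lambda^2D^{-1}-\lambda I)\Sigma\big)/(1-\alpha)$.

(b) If $\gamma\le c$, then $\hat K$ is $C\gamma^2$-optimal and $\sqrt\alpha(\bA+\bB\hat K)$ is Schur stable.

(c) Let $\tilde F=F+(\bB+\bE\Gamma)\Delta$ and $\bx_{k+1}=\tilde F\bx_k+\lambda\bE D^{-1}(v_k-\bar w)$, where the $v_k$ are independent with law $\nu$. Then $J_\nu(\hat K)-V_\nu\ge\sum_{k\ge0}\alpha^k\Ex\|\Delta\bx_k\|_R^2$.
\end{lem}
\begin{proof}
Denote the last expression in (a) by $\bar V$. We prove (b) and (c) with $\bar V$ in place of $V_\nu$, and obtain (a) along the way.

Fix an adversary playing against $\hat K$. Conditionally on the past, couple $w_k\sim\mu_k$ optimally with $v_k\sim\nu$. Optimal couplings can be chosen measurably in $\mu_k$ \citep[Corollary 5.22]{villani}. Use \eqref{eq:squares} with $Z=P$ and $\tilde v_k=v_k-\bar w$. The dynamics read
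$$
\bx_{k+1}=F\bx_k+\bB e_k+\bE(\Gamma e_k+f_k+\lambda D^{-1}\tilde v_k),\qquad e_k=\Delta\bx_k .
$$
Write $|e|_t^2=\sum_{k<t}\alpha^k\|e_k\|^2$. On every sample path, Young's convolution inequality gives
\begin{equation}\label{eq:smallgain}
|e|_t\le\sum_{j\ge0}\alpha^{j/2}\|\Delta F^j\bx_0\|+C\gamma\big(|e|_t+|f|_t+|\tilde v|_t\big).
\end{equation}
For $\gamma\le c$, it follows that $|e|_t^2\le C\gamma^2(1+|f|_t^2+|\tilde v|_t^2)$. Since $D\ge cI$, for small enough $\gamma$ we get
$$
\sum_{k<t}\alpha^k\big(\|e_k\|_{\bar R}^2-\|f_k\|_D^2\big)\le C\gamma^2(1+|\tilde v|_t^2).
$$
Now sum \eqref{eq:squares} with weights $\alpha^k$ and take expectations. The term linear in $\tilde v_k$ has mean zero, and the terminal term $-\alpha^t\|\bx_t\|_P^2$ is nonpositive. Thus $J_\nu(\hat K)\le\bar V+C\gamma^2(1+\tr\Sigma)$. In particular, $J_\nu(K)\le\bar V$.

For stability, repeat this argument from an arbitrary vector of $\R^{n+1}$ with $\tilde w_k=\tilde v_k=0$. The first term in \eqref{eq:smallgain} is finite by Lemma~\ref{lem:riccati}, so $\sum_k\alpha^kr(\bx_k,u_k)<\infty$. By \eqref{eq:detect}, $\alpha^{k/2}\bx_k\to0$.

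Next, fix any policy $\pi$ and a horizon $i$. At time $k<i$, let $\mu_k$ be the image of $\nu$ under the map $v\mapsto w$ that makes $f=0$ in \eqref{eq:squares} with $Z=P_{i-1-k}$. At times $k\ge i$, let $\mu_k=\nu$, so that the later stage costs are nonnegative. The transport cost of this map is at least $\mathcal W^2(\mu_k,\nu)$. Hence
$$
J_\nu(\pi)\ge\|\bx_0\|_{P_i}^2+\sum_{k<i}\alpha^k\Big(\tr\big((\lambda^2D(P_{i-1-k})^{-1}-\lambda I)\Sigma\big)+\Ex\|u_k-K(P_{i-1-k})\bx_k\|_R^2\Big).
$$
Letting $i\to\infty$ gives $J_\nu(\pi)\ge\bar V$, which proves (a) and (b). For $\pi=\hat K$, the state at each fixed time converges to the one in (c), and Fatou's lemma proves (c).
\end{proof}

\section{The Q-learning method and convergence}\label{sec:learning}
In this section, we first reduce the number of disturbance inputs of the deterministic game. We then learn the reduced game from short trajectories.

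\subsection{A reduced deterministic game}
Fix $S\in\R^{d\times s}$. In the reduced game, the adversary chooses $\omega\in\R^s$, applies $w=\bar w+S\omega$, and pays $\lambda\|\omega\|^2$. This replaces $\bE$ by $\bE S$ in \eqref{eq:defs}, and we denote the resulting maps by $\Psi_S$, $\cR_S$ and $K_S$. Let $P_i^S=\cR_S^i(0)$ and $K_i^S=K_S(P_{i-1}^S)$. The error of the reduction is
$$
\eta=\sup_{\|y\|\le1}\big|\,\|S^\top E^\top y\|-\|E^\top y\|\,\big| .
$$
The choice $S=I_d$ gives $\eta=0$. Otherwise we use a Gaussian sketch, a standard tool of randomized linear algebra \citep{halko}.

\begin{lem}\label{lem:sketch}
(a) If $S$ has independent $\mathcal N(0,1/s)$ entries, then $\eta^2\le C(\|E\|_F^2+\log(1/\delta))/s$ with probability at least $1-\delta$, where $\|\cdot\|_F$ is the Frobenius norm.

(b) If $\eta\le c$, then for all $i\ge1$ the iterates are well defined, $\lambda I>\alpha S^\top\bE^\top P^S_{i-1}\bE S$, and $\|K_i^S-K\|\le C(\eta+\rho^{2i})$.
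\end{lem}
\begin{proof}
We use \citet[Theorem 1.4]{liaw}: for a bounded set $\mathcal S\subset\R^d$ and $g\sim\mathcal N(0,I_d)$, with probability at least $1-e^{-t^2}$,
$$
\sqrt s\,\sup_{z\in\mathcal S}\big|\|S^\top z\|-\|z\|\big|\le C\Big(\Ex\sup_{z\in\mathcal S}g^\top z+t\sup_{z\in\mathcal S}\|z\|\Big).
$$
For $\mathcal S=\{E^\top y:\|y\|\le1\}$, the right side is at most $C(\|E\|_F+t\|E\|)$. This proves (a).

For (b), note that $\|ESS^\top E^\top-EE^\top\|\le\eta(2\kappa+\eta)$. So \eqref{eq:psi} remains valid for $\bE S$, with a smaller constant. In particular, $\lambda I>\alpha S^\top\bE^\top Z\bE S$ for $0\le Z\le\bX$. The identity
$\Psi_S-\Psi=\lambda^{-1}\Psi_S\bE(SS^\top-I)\bE^\top\Psi$
then gives
$$
\|\cR_S(Z)-\cR(Z)\|+\|K_S(Z)-K(Z)\|\le C\eta .
$$
By \eqref{eq:inv}, $0\le\cR_S(Z)\le\bX$ for small $\eta$, so all $P_i^S$ lie between $0$ and $\bX$. By Lemma~\ref{lem:riccati},
$$
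\|P_i^S-P_i\|\le\sum_{j<i}\big\|\cR^{i-1-j}(\cR_S(P_j^S))-\cR^{i-1-j}(\cR(P_j^S))\big\|\le C\eta
$$
and $\|P_i-P\|\le C\rho^{2i}$. Since $K(Z)$ is Lipschitz, (b) follows.
\end{proof}

\subsection{Q-learning algorithm with short trajectories}
Let $z=[\bx^\top,u^\top,\omega^\top]^\top$, $W=\diag(\bQ,R,-\lambda I_s)$ and $\Theta_S=[\bA,\bB,\bE S]$. A sample is then a pair $(z,\bx^+)$ with $\bx^+=\Theta_Sz$. For $S=I_d$, the Q-function of the deterministic game is $z^\top Hz$ with $H=W+\alpha\Theta_I^\top P\Theta_I$. Its coefficients as a polynomial in $(x,u,w)$ form the vector $\theta$ learned by \citet{zhao}.

Collect the samples in $U=[z_1,\dots,z_T]$ and $U_+=[\bx_1^+,\dots,\bx_T^+]$. As \citet{lopez} do for the LQR, we impose the Bellman equation on all pairs of samples, that is, $U^\top\hat H_iU=U^\top WU+\alpha U_+^\top\hat P_{i-1}U_+$. This equation is underdetermined in general. We take the solution
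\begin{equation}\label{eq:update}
\hat H_i=W+\alpha(U_+U^\dagger)^\top\hat P_{i-1}U_+U^\dagger,\qquad \bx^\top\hat P_i\bx=\min_u\max_\omega z^\top\hat H_iz,
\end{equation}
where $\dagger$ is the pseudoinverse, and write the minimizer as $u=\hat K_i\bx$.

Algebraically, \eqref{eq:update} is value iteration for the least-norm model that fits the data. This model can be far from the true one, so Algorithm~\ref{alg} stops early and projects the gain. Let $\cX_k$ be the span of all augmented states observed at times $0,\dots,k$, and let $\Pi_k$ be the orthogonal projection onto $\cX_k$. These are block Krylov subspaces. For known models, projection onto such subspaces is an established way to solve large Riccati equations; see, e.g., \citet{koskela}.

\begin{algorithm}[ht]
\caption{Q-learning with short trajectories}\label{alg}
\begin{algorithmic}[1]
\Require $Q,R,\lambda,\alpha,x_0,\bar w$, a length $M\ge2$ and a matrix $S\in\R^{d\times s}$.
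\Ensure A controller $u=\hat K\bx$.
\State Start $m+s+1$ trajectories at $x_0$. At time $0$, apply affinely independent inputs $(u,\omega)$.
\For{$k=1,\dots,M-1$, and for each running trajectory in turn}
\State If its state $\bx_k$ is in the span of the augmented states at which the simulator has already been called, stop this trajectory. Otherwise, advance it with any input $(u,\omega)$.
\EndFor
\State Set $\hat P_0=0$ and compute \eqref{eq:update} for $i=1,\dots,\lfloor M/2\rfloor$.
\State Return $\hat K=\hat K_{\lfloor M/2\rfloor}\Pi_{\lceil M/2\rceil}$.
\end{algorithmic}
\end{algorithm}

Every call after time $0$ enlarges a subspace of $\R^{n+1}$ that already contains $\bx_0\ne0$. Hence no trajectory is longer than $\min\{M,n+1\}$, and the total number of samples satisfies
\begin{equation}\label{eq:count}
T\le m+s+1+\min\{n,(m+s+1)(M-1)\}.
\end{equation}

\begin{thm}\label{thm:upper}
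Under Assumption~\ref{as}, the following statements hold.

(a) Let $S=I_d$, and suppose that the columns of $A^j[B,E]$, $0\le j\le M-2$, span $\R^n$. Then \eqref{eq:update} can be continued for all $i$ on the same $T\le q+1$ samples, and $\|\hat H_i-H\|\le C\rho^{2i}$. Under the assumptions of \citet{zhao}, this holds with $M=2$.

(b) Without any rank condition, if $M\ge C$ and $\eta\le c$, then Algorithm~\ref{alg} is well defined, $\hat K$ is $C(\rho^M+\eta^2)$-optimal, and $\sqrt\alpha(\bA+\bB\hat K)$ is Schur stable.

(c) Let $\eps,\delta\in(0,1/2]$ and $b_E\ge\|E\|_F^2$, for instance $b_E=\kappa^2n$. Choose
$$
M=\lceil C\log(1/\eps)\rceil,\qquad s=\min\big\{d,\lceil C(b_E+\log(1/\delta))/\eps\rceil\big\}.
$$
Take $S=I_d$ if $s=d$, and $S$ as in Lemma~\ref{lem:sketch}(a) otherwise. Then $\hat K$ is $\eps$-optimal with probability at least $1-\delta$, and with certainty if $s=d$.
\end{thm}

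Part (a) recovers the conclusion of \citet{zhao}, and is close to the known results for data of full rank. The new statements are (b) and (c). By \eqref{eq:count}, they show that $C(m+d)\log(1/\eps)$ samples always suffice, whatever $n$ is. For fixed $b_E$, the number of samples is bounded independently of both $n$ and $d$.

\begin{proof}
We first describe the span of the data. The differences of the vectors $z$ used at time $0$ span $\{0\}\times\R^{m+s}$. For $k<M$, every state observed up to time $k$ is in the span of the states at which the simulator was called up to time $k$. So the vectors $z$ used up to time $k$ span $\cZ_k=\cX_k\times\R^{m+s}$, and
\begin{equation}\label{eq:krylov}
\cX_{k+1}=\cX_0+\Theta_S\cZ_k=\cX_0+\bA\cX_k+\operatorname{im}[\bB,\bE S],\qquad 0\le k<M.
\end{equation}
Moreover, $U_+U^\dagger=\Theta_SUU^\dagger$ agrees with $\Theta_S$ on $\cZ_{M-1}$.

In case (a), \eqref{eq:krylov} shows that $\cX_{M-1}$ contains $\R^n\times\{0\}$ and $\bx_0$, so it equals $\R^{n+1}$. Then $\hat H_i=W+\alpha\Theta_I^\top P_{i-1}\Theta_I$, and Lemma~\ref{lem:riccati} gives the rate. The assumptions of \citet{zhao} imply $\operatorname{rank}B=n$, so that $M=2$ is enough.

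To prove (b), we next show by induction on $i\le M$ that the iteration is well defined and that
\begin{equation}\label{eq:exact}
\bx^\top\hat P_i\bx=\bx^\top P_i^S\bx\quad\text{and, for $i\ge1$,}\quad \hat K_i\bx=K_i^S\bx\qquad\text{for all }\bx\in\cX_{M-i}.
\end{equation}
This is trivial for $i=0$. Suppose that it holds for $i-1$, and let $z\in\cZ_{M-i}$. Then $U_+U^\dagger z=\Theta_Sz\in\cX_{M-i+1}$, so
$$
z^\top\hat H_iz=z^\top(W+\alpha\Theta_S^\top P_{i-1}^S\Theta_S)z .
$$
Since $\cZ_{M-i}$ contains $\{0\}\times\R^{m+s}$, the two matrices have the same $(u,\omega)$ block. By Lemma~\ref{lem:sketch}(b), $z^\top\hat H_iz$ is therefore strictly convex in $u$ and strictly concave in $\omega$, and $\hat P_i,\hat K_i$ are well defined. For $\bx\in\cX_{M-i}$ the two minimax problems coincide, which proves \eqref{eq:exact}.

Now let $i=\lfloor M/2\rfloor$ and $\ell=M-i$. By \eqref{eq:exact}, $\hat K=K_i^S\Pi_\ell$, so
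$$
\Delta=\hat K-K=(K_i^S-K)\Pi_\ell-K(I-\Pi_\ell).
$$
By Lemmas~\ref{lem:riccati} and~\ref{lem:sketch}, the quantity $\gamma$ of Lemma~\ref{lem:loss} satisfies
\begin{equation}\label{eq:gamma}
\gamma\le C(\eta+\rho^{2i}+\rho^\ell)+C\sum_{j<\ell}\alpha^{j/2}\|(I-\Pi_\ell)F^j\Xi\| .
\end{equation}

It remains to bound the last sum. If $y\perp\cX_1$, then $S^\top\bE^\top y=0$ by \eqref{eq:krylov}, and hence $\|\bE^\top y\|\le\eta\|y\|$. As $\bx_0$ and the columns of $\bB$ lie in $\cX_1$, we obtain $\|(I-\Pi_1)\Xi\|\le\eta$. Define
$$
F_1=\bA+\bB K+\Pi_1\bE L,
$$
so that $\|F-F_1\|\le C\eta$. Feedback changes $\bA$ only along the input directions, a fact also exploited by \citet{perdomo}. Here it gives $F_1\cX_k\subseteq\cX_{k+1}$ for $k<M$. Thus $(I-\Pi_\ell)F_1^j\Pi_1\Xi=0$ for $j<\ell$, and
\begin{equation}\label{eq:leak}
\|(I-\Pi_\ell)F^j\Xi\|\le\eta\|F^j\|+C\|F^j-F_1^j\|,\qquad j<\ell .
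\end{equation}
Let $\vartheta=\sum_{j<\ell}\alpha^{j/2}\|F^j-F_1^j\|$. The identity $F^j-F_1^j=\sum_{t<j}F^t(F-F_1)F_1^{j-1-t}$ and Lemma~\ref{lem:riccati} give $\vartheta\le C\eta(C+\vartheta)$. So $\vartheta\le C\eta$ when $\eta\le c$. Inserting \eqref{eq:leak} into \eqref{eq:gamma} yields $\gamma\le C(\eta+\rho^{M/2})$, and (b) follows from Lemma~\ref{lem:loss}(b).

Finally, (c) follows from (b) and Lemma~\ref{lem:sketch}(a).
\end{proof}

\section{Worst-case examples}\label{sec:examples}
This section shows that no method, with or without a model, improves on Theorem~\ref{thm:upper}(c) by more than a constant factor in the worst case.

A learner may be randomized and may call the simulator adaptively at arbitrary points $(x,u,w)$. We call it \emph{successful} if, on every problem of dimensions $(n,m,d)$ that satisfies Assumption~\ref{as}, it returns an $\eps$-optimal affine controller with probability at least $0.9$. We handle adaptivity by rotation invariance, as is usual in lower bounds for matrix--vector queries \citep{braverman}. Related bounds for matrix problems without access to the transpose are given by \citet{halikias}.

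\begin{lem}\label{lem:hidden}
Let $a$ be uniform on the unit sphere of $\R^b$. Any estimate $\hat a$ based on at most $b/2$ adaptive linear measurements of $a$ satisfies $\|\hat a-a\|\ge1/\sqrt2$ with probability at least $1/4$.
\end{lem}
\begin{proof}
We may assume that the estimator is deterministic and measures along exactly $\lfloor b/2\rfloor$ orthonormal directions. By induction, given the answers so far, the unmeasured component $a_\perp$ is uniform on a sphere in the orthogonal complement of the directions used. So the answers have the joint law of the first $\lfloor b/2\rfloor$ coordinates of $a$. By symmetry of the coordinates, $\|a_\perp\|^2\ge1/2$ with probability at least $1/2$. In this event, changing the sign of $a_\perp$ preserves the conditional law and moves $a$ by at least $\sqrt2$.
\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute constant $\eps_0>0$ such that the following holds for all $\kappa\ge2$, $n\ge4$, $m,d\ge1$ and $0<\eps\le\eps_0$. The implied constants depend only on $\kappa$.

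(a) The least worst-case number of samples of a successful learner is
$$
\Theta\big(m+\min\{n,(m+d)\log(1/\eps)\}+\min\{d,n/\eps\}\big).
$$

(b) If the samples must form trajectories from $x_0$, and any number of trajectories is allowed, then the least trajectory length that permits success is $\Theta(\min\{n,\log(1/\eps)\})$.

Algorithm~\ref{alg} attains both bounds at once.
\end{thm}

\begin{proof}
The upper bounds follow from \eqref{eq:count} and Theorem~\ref{thm:upper}(c) with $b_E=\kappa^2n$ and $\delta=0.1$.

For the lower bounds, fix a successful learner that uses at most $T$ samples. In all examples, $\alpha=1/64$, $\lambda=1$, $Q=I$, $R=I$, $\bar w=0$ and $\|x_0\|\le1$. Unused states and inputs have zero rows and columns in $(A,B,E)$. Whenever $\|A\|,\|B\|,\|E\|\le2$, Assumption~\ref{as} holds with $\kappa=2$, $Y=I$, $X=2I$ and $K_\circ=0$. The constants below are therefore absolute. Since $\bar w=0$, the last columns of $K$ and $L$ vanish.

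If $\hat K$ is $\eps$-optimal, then for all $j\ge0$,
\begin{equation}\label{eq:nec}
\|\Delta\tilde F^j\bx_0\|\le8^j\sqrt\eps,\qquad \|\Delta\tilde F^j\bE\|\le8^{j+1}\sqrt{2\eps}.
\end{equation}
The first bound is Lemma~\ref{lem:loss}(c) for the point mass at $0$. For the second, let $\nu$ be uniform on $\{v,-v\}$ with $\|v\|=1$. By independence, $\Ex\|\Delta\bx_{j+1}\|^2\ge\|\Delta\tilde F^j\bE D^{-1}v\|^2$. Now maximize over $v$ and use $\|D\|\le1$.

Let $h_\eps$ be the largest integer with $\eps\le\alpha^{5h_\eps}$. It is of order $\log(1/\eps)$.

\medskip\noindent\emph{Example 1 (delayed disturbances).}
Let $1\le p\le d$ and $1\le h\le h_\eps$ satisfy $ph+1\le n$. The state consists of $\xi^1,\dots,\xi^h\in\R^p$ and $y\in\R$. With $w'$ the first $p$ entries of $w$, let
$$
\xi^1_{k+1}=w_k',\qquad \xi^{j+1}_{k+1}=\xi^j_k,\qquad y_{k+1}=u_{k,1}+\sum_{j=1}^ha_j^\top\xi_k^j,
$$
starting from $\xi_0=0$ and $y_0=1$. Only the unit vector $a=(a_1,\dots,a_h)\in\R^{ph}$ is unknown, and each sample gives one linear measurement of it.

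The column of $\bA$ belonging to $y$ is zero. Hence $P$ and $\Lambda$ are block diagonal with respect to $y$ and the other coordinates, and $P_{yy}=\Lambda_{yy}=1$. By \eqref{eq:defs}, $\Gamma=0$, the vector $L\bx$ depends only on $\xi$, and the first entry of $K\bx$ is $-\frac{\alpha}{1+\alpha}a^\top\xi$.

Let $\hat K$ be $\eps$-optimal, and write the first entry of $\hat K\bx$ as $\sum_{j=1}^h\varphi_j^\top\xi^j+\varphi_yy+\varphi_0$. The first entries of $\Delta\bx_0$ and $\Delta\tilde F\bx_0$ are $e_0=\varphi_y+\varphi_0$ and $e_1=\varphi_ye_0+\varphi_0$. Thus $\varphi_y(1-e_0)=e_0-e_1$, and \eqref{eq:nec} gives $|\varphi_y|\le10\sqrt\eps$.

Let $\hat A=\bA+\bB\hat K=\tilde F-\bE L$. Then
$$
\Delta\hat A^j\bE=\Delta\tilde F^j\bE-\sum_{t<j}(\Delta\tilde F^t\bE)(L\hat A^{j-1-t}\bE).
$$
As $\hat A$ acts on $\xi$ as a shift, $\|L\hat A^t\bE\|\le\|L\|\le C$ for all $t$. So \eqref{eq:nec} gives $\|\Delta\hat A^j\bE\|\le C8^j\sqrt\eps$. Let $\psi_j\in\R^p$ consist of the first $p$ entries of the first row of $\Delta\hat A^{j-1}\bE$. Following an impulse along the delay line gives
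$$
\psi_j=\varphi_j+\frac{\alpha}{1+\alpha}a_j+\varphi_y\Big(\frac{a_{j-1}}{1+\alpha}+\psi_{j-1}\Big),\qquad 1\le j\le h,
$$
with $a_0=\psi_0=0$. Hence the estimate $\hat a_j=-\frac{1+\alpha}{\alpha}\varphi_j$ satisfies
\begin{equation}\label{eq:ex1}
\|\hat a-a\|\le C8^h\sqrt\eps\le C\eps^{2/5}<1/\sqrt2 .
\end{equation}
Lemma~\ref{lem:hidden} gives $T>ph/2$. Choose $p=\min\{d,n-1\}$ and $h=\min\{h_\eps,\lfloor(n-1)/p\rfloor\}$. Then $ph\ge\min\{dh_\eps,(n-1)/2\}$, so
\begin{equation}\label{eq:lb1}
T\ge c\min\{n,d\log(1/\eps)\}.
\end{equation}

For (b), take $p=1$, $h=\min\{h_\eps,n-1\}$ and $a=\pm(0,\dots,0,1)$. On trajectories from $x_0$ we have $\xi^h_k=0$ for $k<h$. So the two systems give identical data on trajectories of length at most $h$. By \eqref{eq:ex1}, no controller is $\eps$-optimal for both. This proves (b).

\medskip\noindent\emph{Example 2 (delayed controls).}
Let $m\ge4$, $E=0$ and $h=\min\{h_\eps,1+\lfloor(n-2)/(m+1)\rfloor\}$. The state stores the previous $h-1$ controls, a scalar shift register $\zeta^1,\dots,\zeta^h$ with zero input, and a scalar $y$. This takes $(m+1)(h-1)+2\le n$ coordinates. Initially $\zeta^1=1$ and all other coordinates are zero. So $\iota_k=\zeta_k^h$ equals one for $k=h-1$ and zero otherwise. With $\sigma=\alpha^h$ and an unknown unit vector $a=(a_0,\dots,a_{h-1})\in\R^{mh}$, let
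$$
y_{k+1}=\iota_k+\sigma(\cT u)_k,\qquad(\cT u)_k=\sum_{j=0}^{h-1}a_j^\top u_{k-j},
$$
where $u_k=0$ for $k<0$. Again, each sample gives one linear measurement of $a$.

Use the Hilbert norm $|u|^2=\sum_k\alpha^k\|u_k\|^2$ on sequences. Then $\|\cT\|\le2$, $|\iota|\le1$ and $(\cT^*\iota)_{h-1-j}=\alpha^ja_j$. Up to an additive constant, the cost is $\beta|u|^2+\alpha|\iota+\sigma\cT u|^2$, where $\beta=\sum_{j<h}\alpha^j\in[1,2]$. Its minimizer solves
$$
(\beta I+\alpha\sigma^2\cT^*\cT)u^*=-\alpha\sigma\cT^*\iota .
$$
So $|u^*|\le2\alpha\sigma$ and $|\beta u^*/(\alpha\sigma)+\cT^*\iota|=\sigma|\cT^*\cT u^*|\le\sigma^2$.

By strong convexity, the inputs $u$ generated by an $\eps$-optimal controller satisfy $|u-u^*|\le\sqrt\eps$. For $\hat a_j=-\beta u_{h-1-j}/(\alpha^{j+1}\sigma)$, it follows that
$$
\|\hat a-a\|\le\alpha^{1-h}\Big|\frac{\beta u}{\alpha\sigma}+\cT^*\iota\Big|\le\alpha^{1-h}\Big(\sigma^2+\frac{2\sqrt\eps}{\alpha\sigma}\Big)\le\alpha^{h+1}+2\alpha^{h/2}<\frac1{\sqrt2}.
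$$
The inputs $u_0,\dots,u_{h-1}$ can be computed from the controller with $h-1$ further samples. Lemma~\ref{lem:hidden} gives $T+h-1>mh/2$, and so $T\ge mh/4$. Since $mh\ge m$ and $mh\ge\min\{mh_\eps,(n-1)/2\}$, we obtain
\begin{equation}\label{eq:lb2}
T\ge c\big(m+\min\{n,m\log(1/\eps)\}\big).
\end{equation}
For $m\le3$, \eqref{eq:lb2} already follows from \eqref{eq:lb1}.

\medskip\noindent\emph{Example 3 (many disturbances).}
We show that
\begin{equation}\label{eq:lb3}
T\ge c\min\{d,n/\eps\}.
\end{equation}
For $d<40n$ this follows from \eqref{eq:lb1}, so assume $d\ge40n$. Let $p=\lfloor n/2\rfloor\ge2$ and $b=\lfloor\min\{d/4,c_1n/\eps\}\rfloor$, where the constant $c_1$ is fixed below. We take $\eps_0\le c_1/10$, so that $b\ge10n$.

Let $w'\in\R^{2b}$ and $w''\in\R^p$ be disjoint blocks of $w$, and let $\mathsf e$ be the first coordinate vector of $\R^p$. For $y,\xi\in\R^p$ and $x_0=0$, consider
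$$
y_{k+1}=\xi_k+\mathsf e\,u_{k,1}+Gw_k',\qquad\xi_{k+1}=w_k'',
$$
where $G\in\R^{p\times2b}$ has independent $\mathcal N(0,1/(2b))$ entries. The bound $\Pr(\|G\|>1+\sqrt{p/(2b)}+t)\le e^{-bt^2}$ \citep[Theorem II.13]{davidson} shows that $\|G\|\le2$ with probability at least $0.99$.

Suppose that $\|G\|\le2$. As in Example 1, $P$ and $\Lambda$ are block diagonal and $P_{yy}=I$. By \eqref{eq:defs}, the first entry of $K\bx$ is $-\chi^\top\xi$, where
$$
\chi=\Omega^{-1}\mathsf e,\qquad\Omega=64I+\mathsf e\mathsf e^\top-GG^\top,\qquad60I\le\Omega\le65I .
$$
By \eqref{eq:nec} with $j=0$, the corresponding coefficient vector of an $\eps$-optimal controller is within $8\sqrt{2\eps}$ of $-\chi$.

Assume that $T\le b$, and stop the learner after $b$ samples if $\|G\|>2$. By revealing more, we may suppose that it observes $G$ on exactly $b$ adaptively chosen orthonormal vectors. Let $G_\perp\in\R^{p\times b}$ represent $G$ in an orthonormal basis of their complement. By rotation invariance and induction over the observations, $G_\perp$ has independent $\mathcal N(0,1/(2b))$ entries, conditionally on the observations and on the learner's random choices.

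Form $G'$ from $G$ by changing the sign of the first row of $G_\perp$. Then $G'$ has the same law as $G$, and the learner returns the same controller on both. Moreover,
$$
GG^\top-G'G'^\top=2(\mathsf eg^\top+g\mathsf e^\top),\qquad g=(I-\mathsf e\mathsf e^\top)G_\perp G_\perp^\top\mathsf e .
$$
The variable $(2b)^2\|g\|^2$ is a product of independent chi-square variables with $b$ and $p-1$ degrees of freedom. Hence $\|g\|^2\ge cn/b$ with probability at least $0.9$.

With probability at least $1-2(0.01+0.1)-0.1>0$, this bound holds, both $G$ and $G'$ have norm at most two, and the returned controller is $\eps$-optimal for both. In this event, $\|\chi-\chi'\|\le16\sqrt{2\eps}$, where primes refer to $G'$. On the other hand,
$$
\Omega'(\chi-\chi')=(\Omega'-\Omega)\chi=2(g^\top\chi)\mathsf e+2(\mathsf e^\top\chi)g .
$$
As $g\perp\mathsf e$ and $\mathsf e^\top\chi\ge1/65$, we get $\|\chi-\chi'\|\ge2\|g\|/65^2$. Thus $n/b\le C\eps$, with $C$ independent of $c_1$. For $c_1<1/C$, this contradicts $b\le c_1n/\eps$. Hence $T>b$, which proves \eqref{eq:lb3}.

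Adding \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb3} proves (a).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the Wasserstein minimax controller can be learned to accuracy $\eps$ with the number of samples in \eqref{eq:rate}, which may be far too few to identify the system. Both this number and the trajectory length are optimal up to factors that depend on the conditioning $\kappa$, and we have not optimized these factors. The upper bound applies in particular to any given empirical distribution. The lower bound concerns affine controllers and uses the uniformity over $\nu$ in \eqref{eq:opt}. As in \citet{zhao}, the simulator is exact. The optimal number of samples for one fixed nominal distribution, and the effect of simulator errors on Algorithm~\ref{alg}, are left for future work.

\begin{thebibliography}{99}

\bibitem[Al-Tamimi et~al.(2007)]{altamimi}
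Al-Tamimi, A., Lewis, F.~L. \& Abu-Khalaf, M. (2007), Model-free Q-learning designs for linear discrete-time zero-sum games with application to H-infinity control, \emph{Automatica} 43(3), 473--481.

\bibitem[Ba\c{s}ar and Bernhard(2008)]{basar}
Ba\c{s}ar, T. \& Bernhard, P. (2008), \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, Birkh\"auser.

\bibitem[Braverman et~al.(2020)]{braverman}
Braverman, M., Hazan, E., Simchowitz, M. \& Woodworth, B. (2020), The gradient complexity of linear regression, \emph{Conference on Learning Theory}, 627--647.

\bibitem[Davidson and Szarek(2001)]{davidson}
Davidson, K.~R. \& Szarek, S.~J. (2001), Local operator theory, random matrices and Banach spaces, \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366.

\bibitem[Halikias et~al.(2026)]{halikias}
Halikias, D., Hochstenbach, M.~E. \& Townsend, A. (2026), Transpose-free linear algebra, arXiv:2606.01335.

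\bibitem[Halko et~al.(2011)]{halko}
Halko, N., Martinsson, P.-G. \& Tropp, J.~A. (2011), Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions, \emph{SIAM Review} 53(2), 217--288.

\bibitem[Hu et~al.(2022)]{hu}
Hu, Y., Wierman, A. \& Qu, G. (2022), On the sample complexity of stabilizing LTI systems on a single trajectory, arXiv:2202.07187.

\bibitem[Kim and Yang(2020)]{kim}
Kim, K. \& Yang, I. (2020), Minimax control of ambiguous linear stochastic systems using the Wasserstein metric, \emph{IEEE Conference on Decision and Control}.

\bibitem[Koskela and Mena(2020)]{koskela}
Koskela, A. \& Mena, H. (2020), Analysis of Krylov subspace approximation to large-scale differential Riccati equations, \emph{Electronic Transactions on Numerical Analysis} 52, 431--454.

\bibitem[Liaw et~al.(2016)]{liaw}
Liaw, C., Mehrabian, A., Plan, Y. \& Vershynin, R. (2016), A simple tool for bounding the deviation of random matrices on geometric sets, arXiv:1603.00897.

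\bibitem[Lopez et~al.(2023)]{lopez}
Lopez, V.~G., Alsalti, M. \& M\"uller, M.~A. (2023), Efficient off-policy Q-learning for data-based discrete-time LQR problems, \emph{IEEE Transactions on Automatic Control} 68(5), 2922--2933.

\bibitem[Perdomo et~al.(2021)]{perdomo}
Perdomo, J.~C., Simchowitz, M., Agarwal, A. \& Bartlett, P. (2021), Towards a dimension-free understanding of adaptive linear control, arXiv:2103.10620.

\bibitem[van Waarde(2022)]{waarde22}
van Waarde, H.~J. (2022), Beyond persistent excitation: Online experiment design for data-driven modeling and control, \emph{IEEE Control Systems Letters} 6, 319--324.

\bibitem[van Waarde et~al.(2020)]{waarde20}
van Waarde, H.~J., Eising, J., Trentelman, H.~L. \& Camlibel, M.~K. (2020), Data informativity: A new perspective on data-driven analysis and control, \emph{IEEE Transactions on Automatic Control} 65(11), 4753--4768.

\bibitem[Villani(2009)]{villani}
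Villani, C. (2009), \emph{Optimal Transport: Old and New}, Springer.

\bibitem[Werner and Peherstorfer(2022)]{werner}
Werner, S.~W.~R. \& Peherstorfer, B. (2022), On the sample complexity of stabilizing linear dynamical systems from data, arXiv:2203.00474.

\bibitem[Yang(2021)]{yang}
Yang, I. (2021), Wasserstein distributionally robust stochastic control: A data-driven approach, \emph{IEEE Transactions on Automatic Control} 66(8), 3863--3870.

\bibitem[Zhao and You(2020)]{zhao}
Zhao, F. \& You, K. (2020), Minimax Q-learning control for linear systems using the Wasserstein metric, arXiv:2010.06794.

\end{thebibliography}
\end{document}
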